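# Super Robustness on Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether ebbing, the gradual lowering of a flooding threshold proposed by Gao, can be made to work for every arrangement of the inputs. An adversary chooses the $N$ inputs, the positions of the noise observations and the lengths of the noise. Only the noise directions are random. For outputs of any fixed dimension $m\ge3$ and data of polynomial bit size, we prove three results. (1) A polynomial-time ebbing algorithm attains, at every input and up to a logarithmic factor, the standard error of small-leverage weighted least squares with known noise lengths. (2) It recovers the transformation exactly once the perfect observations determine it $C\log^2N$ times over. (3) In particular, $O(d\log^2N)$ perfect observations in general position suffice for an affine map on $\mathbb R^d$.

## 1. The Estimation Problem

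Consider transformations that depend linearly on a parameter $\theta\in\mathbb R^k$. The $i$-th input is then described by a known nonzero $m\times k$ matrix $X_i$, and its output is

$$O_i=X_i\theta_*+\ell_i\omega_i,\qquad i=1,\dots,N. \tag{1}$$

The matrices $X_i$, the ideal parameter $\theta_*$ and the unknown lengths $\ell_i\ge0$ are arbitrary and fixed, with $\sum_iX_i^TX_i\succ0$. The directions $\omega_i$ are independent and uniform on the unit sphere of $\mathbb R^m$. By conditioning on the lengths, this covers all independent rotation-invariant noise. Write $r_i(\theta)=O_i-X_i\theta$.

We use three concepts.

**Perfect observation** An observation with $\ell_i=0$.

**Determining group** A set of observations on which $\sum X_i^TX_i$ is nonsingular.

**Balanced vector** For a positive vector $\sigma\in\mathbb R^N$, put

$$H(\sigma)=\sum_j\sigma_j^{-2}X_j^TX_j,\qquad \mathrm{se}_i(\sigma)^2=\operatorname{tr}\big(X_iH(\sigma)^{-1}X_i^T\big). \tag{2}$$

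The vector is $\tau$-balanced if every leverage $\mathrm{se}_i(\sigma)^2/\sigma_i^2$ is at most $1/\tau$.

If $\sigma\ge\ell$ coordinatewise, least squares with weights $\sigma_j^{-2}$ has mean squared error at most $\mathrm{se}_i(\sigma)^2/m$ at input $i$. Equality holds when $\sigma=\ell$.

Gao [1] calls an estimator super robust if it survives a majority of noise observations, and strict super robust if it is then exact. To compute the $L^p$ estimator, he floods its cost below a threshold and lets the threshold ebb, a form of graduated non-convexity [9]. He suggests estimating the threshold from the data. Our question is whether this can be done with no randomness or regularity in the inputs.

A common threshold can fail. Take the smoothly flooded cost $\sum_i\log(A^2+|r_i|^2)$, which corresponds to $p\to0$. Use $n$ perfect observations with $X_i=I$ and one noise observation with $X_0=2nI$. On the sphere $|r_0|=A$, the noise term has outward derivative $2n/A$, while the others together have gradient at most $n/A$. A continuous path of minima starting from least squares never crosses this sphere, so it ends at the wrong parameter. We will give each observation its own threshold.

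Table 1 compares polynomial-time guarantees for a linear map on $\mathbb R^d$.

| Work | Inputs | Noise | Order of perfect observations that suffices |
|---|---|---|---|
| d'Orsi, Novikov, Steurer [2] | Gaussian | scalar, independent of the inputs | $\sqrt{dN}$ |
| Compton, Schramm [4] | sub-Gaussian | scalar, symmetric unimodal | $d^{3/4}N^{1/4}$, up to logarithms |
| Hardt, Moitra [7], applied to input–output pairs | general position | generic | $Nd/(d+m)$ |
| Theorem 7 | general position | random direction, $m\ge3$ | $d\log^2N$ |

**Table 1.** Exact recovery in polynomial time.

The paper [2] also treats well-spread fixed inputs. The decoder of [8] allows arbitrary inputs, but needs linearly independent noise vectors, hence at most $m$ of them. For $m=1$, a statistical query lower bound [3] is evidence that no result like ours holds, even for Gaussian inputs. Vector outputs are known to help in Gaussian location estimation [5] and, through James–Stein shrinkage, in compressed sensing with Gaussian matrices [6].

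Several ideas are borrowed. Leverage capping comes from [10], and Section 6 uses a version of Forster's scaling [11]. Section 4 adapts the Maurey–Pisier rotation argument [12]. Rounding at a random offset in order to reuse randomness is due to Saks and Zhou [13].

We use two inequalities for independent symmetric $k\times k$ matrices $W_i$ [14, Theorems 1.1 and 1.3].

- **Chernoff.** If $0\preceq W_i\preceq hI$ and $\sum\mathbb EW_i=aI$, then $\sum W_i\succeq aI/2$ except with probability $ke^{-a/(8h)}$.
- **Hoeffding.** If $\mathbb EW_i=0$ and $W_i^2\preceq V_i$ for fixed $V_i$ with $\sum V_i\preceq vI$, then $\|\sum W_i\|\le t$ except with probability $2ke^{-t^2/(8v)}$.

Throughout, $m\ge3$ is fixed, $\delta\in(0,1)$, and $L$ is an integer exceeding a constant that depends on $m$. Put

$$J=\lceil\log_2(128NL/\delta)\rceil,\qquad \tau=C_*J^2. \tag{3}$$

We choose constants $\mu$ large, $\epsilon\le1/400$ small and $C_*$ large, in this order, depending only on $m$. In the proofs of Sections 2–5, $c$ and $C$ do not depend on $C_*$. Note that $k\le mN$.

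Until Section 6, assume that some $16\tau$-balanced vector $\bar\sigma$, unknown to the algorithm, satisfies

$$\bar\sigma_i\ge\ell_i,\qquad 2^{-L}\le\bar\sigma_i\le2^L,\qquad |X_i\theta_*|\le2^L\qquad\text{for all } i. \tag{4}$$

Our goal is error at most $CJ\,\mathrm{se}_i(\bar\sigma)$ at every input.

## 2. Flooding with One Threshold per Observation

### 2.1 The Flooding Map

The *levels* are $A=2^{2L},2^{2L-1},\dots,2^{-L}$. Let $R=2^{4L}$, $\eta=1/(5L)$ and

$$\Gamma_i(\sigma)=R^\eta\big(\sqrt\tau\,\mathrm{se}_i(\sigma)\big)^{1-\eta}.$$

For a nonnegative vector $\rho$, consider the equations

$$\sigma_i=\max\{A,\ \rho_i,\ \Gamma_i(\sigma)\},\qquad i=1,\dots,N. \tag{5}$$

The map $\Gamma$ is monotone and homogeneous of degree $1-\eta$. So the right side of (5) contracts the metric

$$\Delta(\sigma,\sigma')=\max_i|\log(\sigma_i/\sigma_i')|$$

by the factor $1-\eta$, and (5) has a unique positive solution $F_A(\rho)$. Call $\sigma$ a supersolution if it satisfies (5) with $\ge$. Iteration from a supersolution decreases, so every supersolution dominates $F_A(\rho)$.

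The ideal thresholds are the deterministic vectors $\sigma^A=F_A(\ell)$. For $t\ge1$, balance and (4) give

$$\Gamma_i(t\bar\sigma)\le4^{\eta-1}\big(R/(t\bar\sigma_i)\big)^\eta\,t\bar\sigma_i\le t\bar\sigma_i.$$

Hence $\sigma^A\le2^LA\,\bar\sigma\le R$. Together with $\Gamma_i(\sigma^A)\le\sigma_i^A$, this gives $\sqrt\tau\,\mathrm{se}_i(\sigma^A)\le\sigma_i^A$. Also, $\sigma^{2A}$ is a supersolution at level $A$, and $2\sigma^A$ is one at level $2A$.

Finally, let $\sigma=F_A(\rho)$ and $\sigma'=F_A(\rho')$, and suppose that $t=\max_j\sigma_j/\sigma_j'>1$ is attained at $i$. Then $A\le\sigma_i'<\sigma_i$ and $\Gamma_i(\sigma)\le t^{1-\eta}\sigma_i'<\sigma_i$. This forces $\sigma_i=\rho_i$. We have proved:

**Theorem 1:** (a) Each $\sigma^A$ is $\tau$-balanced, and $\sigma^A\le\bar\sigma$ at the last level. (b) $\sigma^A\le\sigma^{2A}\le2\sigma^A$. (c) If the maximum of $F_A(\rho)_i/F_A(\rho')_i$ exceeds 1, it is attained only where $F_A(\rho)_i=\rho_i$.

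### 2.2 Thresholds from Rounded Residuals

The algorithm must use $|r_i(\theta)|$ in place of $\ell_i$. This makes the thresholds depend on the noise directions. We confine that dependence to a set of observations that will receive zero weight.

Let $S(x)=j$ whenever $x$ is within $2/5$ of an integer $j$, and interpolate linearly in between. Then $S$ is 5-Lipschitz and $|S(x)-x|\le2/5$. Draw independent uniform shifts $s_i\in[0,1)$ and put

$$\rho_i(\theta)=\exp\big(S(\log|r_i(\theta)|+s_i)-s_i\big), \tag{6}$$

with $\rho_i=0$ if $r_i=0$. At level $A$, define

$$\|v\|_A=\max_i\frac{|X_iv|}{\sigma_i^A},\qquad \mathcal N_A=\{\theta:\|\theta-\theta_*\|_A\le\epsilon\}.$$

Call observation $i$ *dry* if $\ell_i\ge\sigma_i^A/4$. Call it *exposed* if it is dry and $\log\ell_i+s_i$ is farther than $3/10$ from $\mathbb Z$. The set $E_A$ of exposed observations does not depend on the directions. By Theorem 1(b), $E_{2A}\subseteq E_A$. For dry $i$ and $\theta\in\mathcal N_A$,

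$$|r_i(\theta)|\ge\sigma_i^A/5,\qquad \big|\log|r_i(\theta)|-\log\ell_i\big|<1/10. \tag{7}$$

Let $\theta\in\mathcal N_A$ and $\sigma=F_A(\rho(\theta))$. Apply Theorem 1(c) in both directions.

- If $\max_i\sigma_i/\sigma_i^A>1$, a maximizing index has $\sigma_i=\rho_i\le e^{2/5}(1+\epsilon)\sigma_i^A\le2\sigma_i^A$.
- If $\max_i\sigma_i^A/\sigma_i>1$, a maximizing index has $\sigma_i^A=\ell_i$, so $\sigma_i\ge e^{-2/5}(1-\epsilon)\ell_i\ge\sigma_i^A/2$.

Thus $\sigma^A/2\le\sigma\le2\sigma^A$. In particular, every index with $\sigma_i=\rho_i$ is dry, because it has $\ell_i\ge(e^{-2/5}/2-\epsilon)\sigma_i^A$.

By Theorem 1(c) again, any two vectors $\sigma,\sigma'$ obtained in this way satisfy

$$\Delta(\sigma,\sigma')\le\max_{i\text{ dry}}|\log(\rho_i/\rho_i')|.$$

This holds even if they come from different noise directions. By (7), $\log\rho_i$ is 25-Lipschitz in $\|\cdot\|_A$ for dry $i$. If $i$ is dry but not exposed, the argument of $S$ in (6) stays on one flat step, so $\rho_i$ is constant. This gives:

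**Theorem 2:** On $\mathcal N_A$, the map $\theta\mapsto F_A(\rho(\theta))$ takes values between $\sigma^A/2$ and $2\sigma^A$. It is 25-Lipschitz from $\|\cdot\|_A$ to $\Delta$. It depends on the directions only through $(\omega_i)_{i\in E_A}$.

### 2.3 The Flooding Cost

Fix two $C^4$ splines $\zeta$ and $g$. The function $\zeta$ is 0 on $(-\infty,1]$ and 1 on $[2,\infty)$, with values in $[0,1]$. The function $g\ge-1$ has period 1 and mean zero, and equals $-1$ at distance at least $1/5$ from $\mathbb Z$.

Given $\sigma$, put $a_i=e^{-3\mu}\sigma_i$ and

$$w_i(t)=\frac{1+\zeta\big(\mu^{-1}\log(t/a_i)\big)\,g(\log t+s_i)}{a_i^2+t^2},\qquad d_i(r;\sigma_i)=\int_0^{|r|}w_i(t)\,t\,dt. \tag{8}$$

Averaged over $s_i$, this is the flooded cost $\frac12\log(1+|r|^2/a_i^2)$. The cost of a set $B$ of observations is

$$D_B(\theta;\sigma)=\sum_{i\in B}d_i(r_i(\theta);\sigma_i).$$

Let $\mathcal S_A=\{\sigma:\sigma^A/4\le\sigma\le4\sigma^A\}$. Take $\sigma\in\mathcal S_A$, $\theta\in\mathcal N_A$ and $i\in E_A$. For $\mu\ge3$, (7) gives $|r_i|/a_i\ge e^{3\mu}/20\ge e^{2\mu}$, so $\zeta=1$. It also gives $g=-1$, so $w_i(|r_i|)=0$. Therefore

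$$\text{on }\mathcal N_A,\ \ \nabla D_B(\cdot\,;\sigma)\text{ depends only on the directions in }B\setminus E_A. \tag{9}$$

## 3. The Ebbing Algorithm

The algorithm receives the observations, $L$ and $\delta$.

(1) Draw the shifts $s_i$. Assign each observation independently and uniformly to one of $2J$ batches. Set $A=2^{2L}$, $\theta=0$ and $\sigma=F_A(0)$.

(2) Take the first $J$ batches if $\log_2A$ is even, and the last $J$ otherwise. For each of these batches $B$ in turn, replace $\theta$ by the minimizer of $D_B(\cdot\,;\sigma)$ on

$$\{\theta':|X_i(\theta'-\theta)|\le\epsilon\sigma_i/8\ \text{ for all } i\}, \tag{10}$$

and then replace $\sigma$ by $F_A(\rho(\theta))$.

(3) Draw a fresh uniform $\varphi_A\in[0,1)$. Round every $\sigma_i$ down to the grid $2^{\mathbb Z+\varphi_A}$.

(4) If $A=2^{-L}$, output $\hat\theta=\theta$. Otherwise halve $A$ and return to step (2).

We will show that, with high probability, all the minimizations are convex. The main difficulty is that every batch is reused at half of the levels. Step (2) makes the thresholds almost independent of their starting value, and step (3) erases the remaining dependence.

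## 4. Estimation on One Batch

Fix a level $A$ and a batch $B$. Let $H_B=\sum_{i\in B}(\sigma_i^A)^{-2}X_i^TX_i$.

### 4.1 The Average Curvature

By Theorem 1(a) and the Chernoff inequality, $H_B\succeq H(\sigma^A)/(4J)$ except with probability $ke^{-C_*J/16}$. For every $i\le N$, put $Y_i=X_iH_B^{-1/2}/\sigma_i^A$. Then

$$\sum_{i\in B}Y_i^TY_i=I,\qquad \|Y_i\|_F\le\frac{2\sqrt J\,\mathrm{se}_i(\sigma^A)}{\sigma_i^A}\le\frac2{\sqrt{C_*J}}. \tag{11}$$

Let $M_i$ be independent centered symmetric $m\times m$ matrices with $\|M_i\|\le C$. Since $(Y_i^TM_iY_i)^2\preceq C^2\|Y_i\|^2\,Y_i^TY_i$, the Hoeffding inequality gives

$$\mathbb P\Big(\Big\|\sum_{i\in B}Y_i^TM_iY_i\Big\|>t\Big)\le2ke^{-ct^2C_*J}. \tag{12}$$

Let $\sigma\in\mathcal S_A$. The Hessian of $d_i$ at $\ell_i\omega_i$ is $w_i(\ell_i)I+\ell_iw_i'(\ell_i)\,\omega_i\omega_i^T$. Its mean over $\omega_i$ is $q_iI$, where

$$q_i=\frac{\kappa_i+\zeta\,(\kappa_ig+g'/m)+\zeta'g/(m\mu)}{a_i^2+\ell_i^2},\qquad \kappa_i=1-\frac2m\cdot\frac{\ell_i^2}{a_i^2+\ell_i^2}\ge\frac13. \tag{13}$$

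The splines have the arguments in (8), with $t=\ell_i$. The bound on $\kappa_i$ is where we need $m\ge3$.

Let $a_i^*$ and $\zeta_i^*$ be the values of $a_i$ and $\zeta$ when $\sigma=\sigma^A$. Put

$$\nu_i=\big((a_i^*)^2+\ell_i^2\big)^{-1},\qquad \xi_i=\nu_i\,\zeta_i^*\big((1-2/m)g+g'/m\big),$$

with $\xi_i=0$ if $\ell_i=0$. The variable $\xi_i$ does not depend on $\sigma$, and it has mean zero over $s_i$.

If $\ell_i\le e^\mu a_i^*/4$, then $\zeta=\zeta'=\zeta_i^*=0$. Otherwise,

$$\frac1{a_i^2+\ell_i^2}=\nu_i\big(1+O(e^{-2\mu})\big),\qquad \kappa_i=1-\frac2m+O(e^{-2\mu}),\qquad \zeta=\zeta_i^*+O(1/\mu).$$

In both cases $q_i\ge\nu_i/48+\xi_i-O(\nu_i/\mu)$, with implied constants independent of $\mu$. Fix $\mu$ so large that $q_i\ge\nu_i/100+\xi_i$.

Since $\ell_i\le\sigma_i^A$, we have $1/2\le\nu_i(\sigma_i^A)^2\le e^{6\mu}$. Apply (12) to $M_i=(\sigma_i^A)^2\xi_iI$ with $t=1/400$. A union bound over at most $4L$ levels and $2J$ batches gives:

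**Theorem 3:** With probability at least $1-\delta/4$ over the batches and shifts, (11) holds and

$$\mathbb E_\omega\nabla^2D_B(\theta_*;\sigma)\succeq H_B/400$$

for every level $A$, every batch $B$ and every $\sigma\in\mathcal S_A$.

From now on we condition on such batches and shifts.

### 4.2 Error and Contraction

Fix two deterministic vectors $\sigma,\sigma'\in\mathcal S_A$. In the coordinate $x=H_B^{1/2}(\theta_*-\theta)$, the cost for $\sigma$ is $\sum_{i\in B}f_i(Y_ix,\omega_i)$, where

$$f_i(y,\omega_i)=d_i(\ell_i\omega_i+\sigma_i^Ay;\sigma_i).$$

We have $\ell_i\le\sigma_i^A$, and $a_i/\sigma_i^A$ lies between two positive constants. So $\nabla_yf_i$ and its derivatives up to order three in $(y,\omega_i,\log\sigma_i)$ are bounded by $C$.

*A convex extension.* Let $T_i$ be the second-order Taylor polynomial of $f_i$ in $y$ at $0$. Let $\chi$ be a smooth radial function that equals 1 on the unit ball and vanishes outside radius 2. Put

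$$\tilde f_i=T_i+\chi(y/\epsilon)(f_i-T_i).$$

By Taylor's theorem, $\|\nabla_y^2\tilde f_i(y)-\nabla_y^2f_i(0)\|\le C\epsilon$ for all $y$. Fix $\epsilon$ so that this is at most $1/1600$. We also have

$$\tilde f_i(-y,-\omega_i)=\tilde f_i(y,\omega_i),\qquad \|\partial_{\omega_i}\nabla_y\tilde f_i\|\le C(1+|y|). \tag{14}$$

Let $\Omega$ be the set of direction vectors $\omega$ for which the Hessian at $x=0$ is $\succ I/800$ for both $\sigma$ and $\sigma'$. This set is open and invariant under $\omega\mapsto-\omega$.

For $\omega\in\Omega$, the function $\sum_{i\in B}\tilde f_i(Y_ix,\omega_i)$ has Hessian $\succeq I/1600$ everywhere. By (14), its minimizer $x(\omega)$ is an odd function of $\omega$. By the implicit function theorem, its derivative is

$$\mathcal D(\omega)v=-\mathcal K^{-1}\sum_{j\in B}Y_j^TP_jv_j. \tag{15}$$

Here $\mathcal K$ is the Hessian and $P_j=\partial_{\omega_j}\nabla_y\tilde f_j$, both taken at the minimizer. By (11), $\|\mathcal D\|\le1600\max_j\|P_j\|$. Define $x'$ and $\mathcal D'$ in the same way for $\sigma'$, and set $\mathcal D=\mathcal D'=0$ outside $\Omega$.

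*Rotating the noise.* Independently for each $i$, choose a uniform unit vector $\omega_i^\perp$ orthogonal to $\omega_i$, and put

$$\omega_i(t)=\omega_i\cos t+\omega_i^\perp\sin t.$$

For each $t$, the pair $(\omega(t),\dot\omega(t))$ has the law of $(\omega,\omega^\perp)$.

Along this circle, the Hessian at $x=0$ minus its mean has the form $Z_0+Z_1\cos2t+Z_2\sin2t$. Its norm is therefore at most four times the largest of its norms at $t=0,\pi/4,\pi/2$. By (12) and Theorem 3, the whole circle lies in $\Omega$ except with probability $4^{-J}/2$.

Let $\mathcal L$ be one of $\mathcal D$, $\mathcal D'$ and $\mathcal D-\mathcal D'$. For a fixed unit vector $u$, put

$$Z(t)=\frac{\langle u,\mathcal L(\omega(t))\,\dot\omega(t)\rangle}{\|\mathcal L(\omega(t))\|},$$

with $0/0=0$. Given $\omega(t)$, this is a sum of independent symmetric terms whose squared bounds sum to at most 1. Hence $\mathbb Ee^{Z(t)^2/4}\le\sqrt2$. By Jensen's inequality, the same bound holds with $\frac1{2\pi}\int_0^{2\pi}|Z(t)|\,dt$ in place of $Z(t)$.

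Apply this to the three choices of $\mathcal L$ and to the normalized nonzero rows of all the $Y_i$. Except with probability $4^{-J}/2$, all these averages are at most $C\sqrt J$.

Assume that neither exception occurs. Since $\omega(t+\pi)=-\omega(t)$ and $x$ is odd,

$$2x(\omega(t))=-\int_t^{t+\pi}\mathcal D(\omega(t'))\,\dot\omega(t')\,dt'.$$

Consequently, for all $i$ and $t$,

$$|Y_ix(\omega(t))|\le C\sqrt J\,\|Y_i\|_F\,\sup_{t'}\|\mathcal D(\omega(t'))\|. \tag{16}$$

The same inequality holds for $(x',\mathcal D')$ and for $(x-x',\mathcal D-\mathcal D')$.

*The error.* Let $U=\max_{i,t}|Y_ix(\omega(t))|$, which is finite by continuity. Equations (11) and (14)–(16) give $U\le C(1+U)/\sqrt{C_*}$. So $U\le1$ for large $C_*$. Using (16) again, there is a constant $C_1$ such that

$$|Y_ix|\le\frac{C_1J\,\mathrm{se}_i(\sigma^A)}{\sigma_i^A}\le\frac{C_1}{\sqrt{C_*}}\le\frac\epsilon{256} \tag{17}$$

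on the whole circle. The same holds for $x'$. Thus both minimizers lie in the interior of $\mathcal N_A$, where the extension agrees with the original cost.

*The contraction.* Let $V=\max_{i,t}|Y_i(x-x')|$. By the derivative bounds on $f_i$ and (11), both $\|\mathcal K-\mathcal K'\|$ and $\max_j\|P_j-P_j'\|$ are at most $C(V+\Delta(\sigma,\sigma'))$. By (15), so is $\|\mathcal D-\mathcal D'\|$, with a larger $C$. Now (16) gives

$$V\le C\big(V+\Delta(\sigma,\sigma')\big)/\sqrt{C_*}.$$

Hence $V\le\Delta(\sigma,\sigma')/50$ for large $C_*$.

Call $\sigma$ *regular* for $B$ if $\nabla^2D_B(\cdot\,;\sigma)\succeq H_B/1600$ on $\mathcal N_A$ and the cost has a critical point $\theta^\sigma$ satisfying (17). Taking $t=0$, we obtain:

**Theorem 4:** For fixed $\sigma,\sigma'\in\mathcal S_A$, with probability at least $1-4^{-J}$ both vectors are regular for $B$ and

$$\|\theta^\sigma-\theta^{\sigma'}\|_A\le\Delta(\sigma,\sigma')/50.$$

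By (9), the same bound holds conditionally on all directions outside $B\setminus E_A$.

## 5. Super Robustness on Arbitrary Inputs

### 5.1 Reusing the Batches

Theorem 4 applies only to thresholds that are independent of the directions in $B\setminus E_A$. We construct such thresholds and then show that the algorithm computes exactly them.

At level $A$, for $\sigma\in\mathcal S_A$, let $\Theta_B(\sigma)=\theta^\sigma$ if $\sigma$ is regular for $B$, and $\Theta_B(\sigma)=\theta_*$ otherwise. Put

$$G_B(\sigma)=F_A\big(\rho(\Theta_B(\sigma))\big).$$

By Theorem 2 and (9), this map takes values between $\sigma^A/2$ and $2\sigma^A$, and it depends only on the directions in $B\cup E_A$.

Let $G^A$ be the composition of these maps over the $J$ batches used at level $A$. Let $\pi^A$ be $G^A(\sigma^A)$, rounded as in step (3). By Theorem 1(b), $\pi^{2A}\in\mathcal S_A$. At the first level, define $\pi^{2A}=\sigma^A$. This equals $F_A(0)$, because $\ell_i\le A$ there.

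Compare the two runs of $G^A$ that start at $\pi^{2A}$ and at $\sigma^A$. The vector $\pi^{2A}$ depends only on $\varphi_{2A}$, on the directions in the other $J$ batches, and on those in $E_{2A}\subseteq E_A$. So when the two runs reach a batch $B$, their current vectors are independent of the directions in $B\setminus E_A$.

Theorems 4 and 2 now apply to every step. Except with probability $J4^{-J}$, all steps of both runs are regular, and each step at least halves the distance between the runs. Then

$$\Delta\big(G^A(\pi^{2A}),G^A(\sigma^A)\big)\le2^{-J}\log4. \tag{18}$$

The offset $\varphi_A$ is independent of $G^A(\sigma^A)$. Except with probability $8N2^{-J}$, every coordinate of $\log_2G^A(\sigma^A)$ is farther than $4\cdot2^{-J}$ from $\mathbb Z+\varphi_A$. In that case, by (18), both runs round to $\pi^A$.

By (3), the total failure probability, including that of Theorem 3, is at most

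$$\delta/4+4L\,(J4^{-J}+8N2^{-J})\le\delta.$$

Assume that no failure occurs. We show by induction that the algorithm enters level $A$ with $\sigma=\pi^{2A}$ and $\|\theta-\theta_*\|_A\le\epsilon/64$. At the first level this holds because $\|\theta_*\|_A\le2^{-L}$.

Whenever $\sigma\in\mathcal S_A$ and $\|\theta-\theta_*\|_A\le\epsilon/64$, the set (10) lies in $\mathcal N_A$. It also contains every point within $\epsilon/64$ of $\theta_*$ in $\|\cdot\|_A$. For regular $\sigma$, the minimization is therefore convex and its solution is $\theta^\sigma$.

So the algorithm follows the run from $\pi^{2A}$. It leaves the level with $\sigma=\pi^A$ and with an estimate satisfying (17). Halving $A$ at most doubles the norm, which completes the induction. At the last level, $\mathrm{se}_i(\sigma^A)\le\mathrm{se}_i(\bar\sigma)$ by Theorem 1(a).

### 5.2 Numerical Stability

We count real arithmetic operations, including $\exp$ and $\log$. Iterating (5) computes $F_A$ to accuracy $\gamma$ in $O(L\log(L/\gamma))$ iterations.

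In the norm given by the known matrix $\sum_{i\in B}\sigma_i^{-2}X_i^TX_i$, each minimization has bounded condition number. Its feasible set lies between balls of radii $c$ and $C\sqrt N$. Standard convex programming solves it to accuracy $\gamma$ in time polynomial in $N$ and $\log(1/\gamma)$.

Suppose that a regular $\sigma$ is perturbed within $\mathcal S_A$ by $\gamma\le c/N$ in the metric $\Delta$. In the coordinate $x$, the Hessian changes by at most $C\gamma$ on $\mathcal N_A$, and the gradient by at most $C\gamma\sqrt N$. The cost stays strongly convex, and its minimizer moves by at most $C\gamma\sqrt N$.

By Theorem 2, one step thus magnifies numerical errors by at most a factor $CN$. Working to accuracy $(CN)^{-3J}$ keeps them below $2^{-J}$ and $\epsilon/256$ throughout a level. The margins in Section 5.1 absorb this, so step (3) still returns exactly $\pi^A$, and errors do not accumulate across levels. In the last fit, an error of at most 1 in $x$ changes $X_i\hat\theta$ by at most $2\sqrt J\,\mathrm{se}_i(\sigma^A)$, by (11).

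This proves our main result.

**Theorem 5:** Let $m\ge3$, and let $J$ and $\tau$ be given by (3). Suppose that a $16\tau$-balanced vector $\bar\sigma$ satisfies (4). The ebbing algorithm, which knows neither $\ell$ nor $\bar\sigma$, runs in time polynomial in $N$, $L$ and $\log(1/\delta)$. With probability at least $1-\delta$,

$$|X_i(\hat\theta-\theta_*)|\le CJ\,\mathrm{se}_i(\bar\sigma)\qquad\text{for every } i,$$

where $C$ depends only on $m$.

## 6. Strict Super Robustness on Arbitrary Inputs

We now drop assumption (4). Say that an experiment has *size* $b\ge1$ if:

- the $X_i$ have integer entries of absolute value at most $2^b$;
- the real vector $\theta_*$ has $|\theta_*|\le2^b$;
- every nonzero $\ell_i$ lies in $[2^{-b},2^b]$.

Suppose that the perfect observations contain $K$ disjoint determining groups, with union $\mathcal G$. We construct a balanced vector that is very small on $\mathcal G$.

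From each group choose $k$ linearly independent rows, and let $c_j\le m$ be the number of rows chosen from $X_j$. For positive weights $(v_j)_{j\in\mathcal G}$, put

$$H_v=\sum_{j\in\mathcal G}v_jX_j^TX_j,\qquad \Phi(v)=\log\det H_v-\frac1K\sum_{j\in\mathcal G}c_j\log v_j.$$

The rows chosen from one group have a nonzero integer determinant. So $\det H_v\ge\prod v_j^{c_j}$, with the product over that group. Averaging the logarithms over the groups gives $\Phi\ge0$.

Start with all weights equal to 1. Hadamard's inequality gives $\Phi\le k\log(mN4^b)$. While some $j$ has $v_j\operatorname{tr}(X_jH_v^{-1}X_j^T)>4m/K$, halve $v_j$. By concavity of $\log\det$, each halving lowers $\Phi$ by at least $(2m-m\log2)/K\ge1/K$. The process therefore stops after at most $Kk\log(mN4^b)$ halvings.

A positive definite integer $k\times k$ matrix has least eigenvalue at least its trace to the power $1-k$. It follows that all the numbers $v_j^{-1/2}$ and $(\operatorname{tr}X_iH_v^{-1}X_i^T)^{1/2}$, for $j\in\mathcal G$ and $i\le N$, are bounded by some $Q$ with $\log Q$ a fixed polynomial in $N$ and $b$. Put $\gamma=2^{-b}/(4NQ)$ and

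$$\bar\sigma_j=\gamma v_j^{-1/2}\quad(j\in\mathcal G),\qquad \bar\sigma_i=\max\{\ell_i,\ \gamma Q\sqrt K\}\quad(i\notin\mathcal G).$$

Then $\bar\sigma\ge\ell$ and $H(\bar\sigma)\succeq\gamma^{-2}H_v$. So $\bar\sigma$ is $K/(4m)$-balanced, and $\mathrm{se}_i(\bar\sigma)\le\gamma Q$ for all $i$. Moreover, (4) holds with $L$ a fixed polynomial in $N$ and $b$. Thus $J=O(\log(2Nb/\delta))$.

If $K$ is at least a large constant times $J^2$, Theorem 5 applies, and its factor $CJ$ is at most $K\le N$. Every prediction then has error at most $2^{-b}/4$. The perfect observations are exactly those with residual below $2^{-b}/2$, and solving their linear equations gives $\theta_*$.

**Theorem 6:** For every $m\ge3$ there is a constant $C$ with the following property. Suppose that the perfect observations in an experiment of size $b$ contain at least $C\log^2(2Nb/\delta)$ disjoint determining groups. Then, with probability at least $1-\delta$, ebbing followed by one linear solve returns $\theta_*$ exactly, in time polynomial in $N$, $b$ and $\log(1/\delta)$.

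For affine maps $\mathbb R^d\to\mathbb R^m$, any $d+1$ affinely independent inputs form a determining group. Hence:

**Theorem 7:** Let $m\ge3$. Suppose that an experiment of size $b$ on an affine map $\mathbb R^d\to\mathbb R^m$ has at least

$$C(d+1)\log^2(2Nb/\delta)$$

perfect observations whose inputs are in general position. Then the map is recovered exactly in polynomial time with probability at least $1-\delta$, whatever the other inputs are.

Fewer than $d+1$ perfect observations do not determine the map even when their positions are revealed. So this count is optimal up to the squared logarithm.

## 7. Conclusions

With one threshold per observation, ebbing is provably super robust for outputs of dimension at least three. (1) At every input, its error is within a logarithmic factor of the standard error of balanced weighted least squares with known noise lengths. (2) It gives exact recovery when the perfect observations determine the transformation polylogarithmically many times over. (3) For affine maps in general position, the number of perfect observations it needs is linear in the input dimension and polylogarithmic in the number of noise observations.

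The constants in the proof are large, and we have not tried to make the algorithm practical. We do not claim that it finds the global minimum of an $L^p$ cost. We leave open the case $m=2$, where the curvature $\kappa_i$ in (13) can approach zero, and whether a constant number of determining groups is enough.
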